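# WEIGHTED POWER DIAGRAMS AND HALFSPACES IN FOUR DIMENSIONS: ALMOST LINEAR BOUNDS

Claude

*Autonomous unpublished manuscript*

The cutting-plane method of Carrizosa and Plastria for locating an undesirable facility in the plane works with a polyhedron in $\mathbb R^4$. We show that two problems about such polyhedra, for which the known bounds have exponent $4/3$, have almost linear complexity.

Fix $\varepsilon>0$. First, $n$ points and halfspaces in $\mathbb R^4$ whose incidence graph omits a fixed complete bipartite graph have $O(n^{1+\varepsilon})$ incidences. Hence a 4-polytope with $n$ vertices and facets in all has $O(n^{1+\varepsilon})$ faces. Second, on the real RAM, after $O(n^{1+\varepsilon})$ preprocessing, any linear function can be minimized over $n$ given points of $\mathbb R^4$ in time $O(n^\varepsilon)$. The same bounds follow for point location in planar weighted power diagrams and for exact nearest neighbours in $\mathbb R^3$.

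## 1. The problem and motivations.

Carrizosa and Plastria (1998) locate an undesirable facility in a region $S\subset\mathbb R^d$ by generalized cutting planes. After $n$ cuts, their method has built a function

$$F(x)=\min_{1\le k\le n}\big(\alpha_k\|x-c_k\|^2+\beta_k\big),\qquad \alpha_k>0, \tag{1.1}$$

and it takes its next iterate from the problem

$$(Q)\qquad \max_{x\in S}F(x).$$

The regions in which the different terms attain the minimum form a *weighted power diagram*. They lift this diagram to a polyhedron, in $\mathbb R^{d+1}$ if the $\alpha_k$ are equal and in $\mathbb R^{d+2}$ otherwise. They propose to maintain the polyhedron with the adjacency lists of Chen, Hansen and Jaumard (1991).

**1.1. Dimension four.** In dimension three the polyhedron has linear size. In dimension four it may have of the order of $n^2$ vertices. This dimension arises in two ways.

EXAMPLE 1. Let $d=2$, with arbitrary weights. Then

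$$F(x)=\min_k\big\langle(\|x\|^2,x,1),u_k\big\rangle,\qquad u_k=(\alpha_k,\,-2\alpha_kc_k,\,\alpha_k\|c_k\|^2+\beta_k)\in\mathbb R^4 .$$

EXAMPLE 2. Let $d=3$, with all $\alpha_k=1$. Then

$$F(x)=\|x\|^2+\min_k\big\langle(x,1),u_k\big\rangle,\qquad u_k=(-2c_k,\,\|c_k\|^2+\beta_k)\in\mathbb R^4 .$$

If all $\beta_k=0$, evaluating $F$ is the nearest neighbour problem in $\mathbb R^3$.

Two questions come up. When many cuts may be active at one vertex, how much longer can the adjacency lists be than the lists of vertices and cuts? And can $F$ be evaluated quickly without storing anything of quadratic size?

**1.2. Earlier work.** The first question concerns the *fatness* of 4-polytopes, see Eppstein, Kuperberg and Ziegler (2003). For $n$ vertices and facets in all, incidence bounds such as those of Agarwal and Aronov (1992) give about $n^{4/3}$ faces. More generally, consider $n$ points and halfspaces such that no $s$ of the points lie in $s$ common halfspaces, with $s$ fixed. Chan and Har-Peled (2023) bound the number of incidences by $O(n)$ in $\mathbb R^3$, and by $O(n^{4/3})$ in $\mathbb R^4$ and $\mathbb R^5$. The bound in $\mathbb R^5$ is tight.

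For the second question, Clarkson (1988) obtains logarithmic query time with storage $O(n^{2+\varepsilon})$. With storage $m\in[n,n^2]$, the structures of Matoušek (1992) and Agarwal and Matoušek (1993) take time about $n/\sqrt m$. Thus $n$ queries cost about $n^{4/3}$, preprocessing included. The same exponent appears in the algorithms for bichromatic closest pairs and Euclidean minimum spanning trees in $\mathbb R^3$, see Agarwal, Edelsbrunner, Schwarzkopf and Welzl (1991) and Chan and Zheng (2022). Erickson (1995) discusses whether it can be lowered.

**1.3. Results.** We prove the following for every fixed $\varepsilon>0$.

- The incidence bound in $\mathbb R^4$ is $O(n^{1+\varepsilon})$ for fixed $s$ (Theorem 8), and so is the bound on the number of faces (Corollary 9).
- In Examples 1 and 2, $F$ can be evaluated in time $O(n^\varepsilon)$ with storage $O(n^{1+\varepsilon})$, and a cut can be added in amortized time $O(n^\varepsilon)$ (Theorem 11 and Corollary 12).
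- For $d=3$, arbitrary weights and *finite* $S$, problem $(Q)$ can be solved in expected time $O((n+|S|)^{1+\varepsilon})$. Bichromatic closest pairs and minimum spanning trees in $\mathbb R^3$ take time $O(n^{1+\varepsilon})$ (Corollaries 12 and 13).

Running times refer to the real RAM. The constants depend on $\varepsilon$ and are far too large for practical use. We claim no new bound for solving $(Q)$ over a continuous region.

In §2 we show that every ordered bipartite graph of polynomial degree contains a certain ordered path. In §3 we show that, under a separation hypothesis, halfspaces in $\mathbb R^4$ cannot realize this path. Section 4 combines the two facts into one theorem, from which §5 derives the counting results and §6 the algorithms.

## 2. Paths in ordered graphs.

Consider bipartite graphs whose two sides are linearly ordered. A *knot* consists of vertices $h_1<\dots<h_5$ on the first side and $u_1<\dots<u_4$ on the second, such that

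$$h_2,\ u_3,\ h_4,\ u_1,\ h_1,\ u_4,\ h_3,\ u_2,\ h_5 \tag{2.2}$$

is a path. Let $\operatorname{ex}(n)$ be the largest number of edges of a graph with no knot and at most $n$ vertices on each side.

The next lemma is an instance of the weak form of conjectures of Füredi and Hajnal (1992) and Pach and Tardos (2006) on acyclic patterns. Korándi, Tardos, Tomon and Weidert (2019) prove such a bound for a class of patterns that does not contain (2.2). We therefore give a proof, using the familiar device of choosing a scale by the chain rule for entropy.

LEMMA 3. *For every $\eta>0$ and all large $n$, $\operatorname{ex}(n)<n^{1+\eta}$.*

PROOF. Take a graph with at least $n^{1+\eta}$ edges, and pass to a subgraph of minimum degree at least $n^\eta/2$. Fix an integer $q$ with $q^{\eta/4}\ge8$ and $q\ge20/\eta$. Label the vertices of each side, in order, by strings of $m=\lceil\log_qn\rceil$ digits in base $q$. Probabilities refer to a uniformly random edge $(h,u)$, and implied constants depend on $\eta$ only.

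For $0\le i<m$, consider the neighbours of $u$ that share their first $i$ digits with $h$. Call a digit *heavy* if it comes next in a fraction at least $q^{-2}$ of them. Let $A_i$ be the set of the five smallest heavy digits, or $A_i=\emptyset$ if there are fewer than five. Thus $A_i$ depends only on $u$ and the first $i$ digits of $h$. Exchanging the sides, define $B_j$, which depends only on $h$ and the first $j$ digits of $u$.

*Step 1. Many of these sets are nonempty.* Call $i$ ordinary if $A_i=\emptyset$ and the next digit of $h$ is heavy. For fixed $u$, the number of neighbours with at most $\eta m/2$ indices that are not ordinary is at most

$$2^m\,q^{\eta m/2}\,4^m\le q^{3\eta m/4}=o(n^\eta).$$

At each index, the next digit of $h$ fails to be heavy with probability at most $1/q$. By Markov's inequality, this happens more than $\eta m/4$ times with probability at most $1/5$. So with probability at least $3/4$, at least $\eta m/4$ of the $A_i$ are nonempty. The same holds for the $B_j$. Consequently the average over $(i,j)$ of $\Pr(A_i\ne\emptyset,\ B_j\ne\emptyset)$ is at least $\eta^2/32$.

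*Step 2. Choice of $i$ and $j$.* Write $h_{\le i}$ for the first $i$ digits of $h$ and $\xi_i$ for the next one. Define $u_{\le j}$ and $\zeta_j$ likewise. Each of $A_i,B_j$ takes at most $2^q$ values. The chain rule for mutual information, measured in bits, gives for every $j$ and every $i$ respectively

$$\sum_i \mathrm I(B_j;\xi_i\mid u,h_{\le i})\le q,\qquad \sum_j \mathrm I(A_i;\zeta_j\mid h,u_{\le j})\le q .$$

Hence we can fix $(i,j)$ such that $\Pr(A_i\ne\emptyset,\ B_j\neq\emptyset)\ge\eta^2/64$ and both mutual informations are $O(1/m)$. Call an edge *active* if $A_i$ and $B_j$ are nonempty.

An active edge lies in two *blocks*: the edges with the same $(u,h_{\le i},B_j)$, and the edges with the same $(h,u_{\le j},A_i)$. All edges of both blocks have the same $(h_{\le i},u_{\le j},A_i,B_j)$. For $k=1,\dots,5$, the $k$th *part* of the first block consists of its edges for which $\xi_i$ is the $k$th element of $A_i$. The parts of the second block are defined in the same way with $\zeta_j$ and $B_j$.

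Let $E_0$ be the set of active edges for which one of the ten parts holds less than a fraction $1/(2q^2)$ of its block. Suppose this happens in the first block. Given $(u,h_{\le i})$, further conditioning on $B_j$ then changes the probability of some digit by at least $1/(2q^2)$. The second block is symmetric. By Pinsker's inequality, $\Pr(E_0)=O(1/m)$.

*Step 3. Building the path.* Obtain $E_{s+1}$ from $E_s$ by adding the active edges for which one of the ten parts is contained in $E_s$. An added edge lies in a block of which a fraction at least $1/(2q^2)$ belongs to $E_s$. Blocks of the same kind are disjoint, so $|E_{s+1}|\le(1+4q^2)|E_s|$. For large $m$ there is therefore an active edge outside $E_9$.

From an active edge outside $E_{s+1}$ we can move to an edge outside $E_s$ in whichever of its ten parts we like. Such a move keeps one endpoint and prescribes the next digit of the other. Assign to $h_k$ the $k$th digit of $A_i$, and to $u_k$ the $k$th digit of $B_j$. Two moves produce an edge with the digits assigned to $h_2$ and $u_3$, and seven more produce the rest of (2.2). The vertices on each side have a common prefix, so they are distinct and correctly ordered. $\square$

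## 3. A forbidden path in four dimensions.

From now on, $U$ is a finite family of points of $\mathbb R^4$ and $H$ is a finite family of affine functions on $\mathbb R^4$. Repetitions are allowed. Put

$$N(h)=\{u\in U:h(u)<0\},\qquad I=\{(h,u)\in H\times U: u\in N(h)\}.$$

The elements of $I$ are the *incidences*. As $U$ is finite, this also covers closed halfspaces.

A graph $G\subset I$ is *chordless* if no path of $G$ with 3, 5, 7 or 9 edges has ends that form an incidence. Classes $U_1,\dots,U_K\subset U$ are *separated* if there are affine functions $g_1,\dots,g_K$ such that $g_i<0$ on $U_i$ and $g_i\ge0$ on all the other classes.

PROPOSITION 4. *Let $|H|,|U|\le n$, and let $U$ be the union of $K$ separated classes. Let $G\subset I$ be chordless, and suppose that every $h$ which is not isolated in $G$ has neighbours in at least three classes. Then $|G|\le4K^3\operatorname{ex}(n)$.*

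PROOF. Add a small positive constant to all $h$ and $g_i$, and then perturb every function and every point separately. The data become generic, the incidences stay the same, and $g_i>0$ outside $U_i$.

For each non-isolated $h$ fix three neighbours in different classes. Given an edge $(h,u)$, let $b(h),c(h)$ be the first two of them that lie outside the class of $u$. Group the edges according to the classes of $u,b(h),c(h)$. It suffices to show that each of the at most $K^3$ groups has at most $4\operatorname{ex}(n)$ edges. Consider the group with classes $U_1,U_2,U_3$. Within it, $b(h)$ and $c(h)$ depend on $h$ only.

*Coordinates.* Complete $g_1,g_2,g_3$ to a generic basis of the five-dimensional space of affine functions. Represent a point by the vector $(u^1,\dots,u^5)$ of the values of the basis functions, and a function by its coefficients $(h^1,\dots,h^5)$. Then $h(u)=\langle h,u\rangle$. On $U_1,U_2,U_3$ the first three coordinates have the signs

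$$(-,+,+),\qquad(+,-,+),\qquad(+,+,-). \tag{3.3}$$

Rescale the vectors by positive factors so that $u^2+u^3=1$ on $U_1$ and $|h^4|=1$. Order $U_1$ by $u^2$ and $H$ by $h^5$. Put

$$V=\{v\in\mathbb R^5:v^2=v^3=0\},\qquad \bar h=(h^5,h^1)\in\mathbb R^2 .$$

Project $b(h)$ and $c(h)$ onto coordinates 2 and 3. By (3.3), the cone spanned by the projections contains either the positive or the negative quadrant. In the first case, give the edge $(h,u)$ the sign $+$. In the second case there are unique $\lambda,\mu>0$ with $u+\lambda b(h)+\mu c(h)\in V$. Give the edge the sign of the first coordinate of this vector, which is nonzero by genericity.

Split the group into four subgroups according to this sign and to $h^4$. Within a subgroup, $\langle h,v\rangle$ is an affine function of $\bar h$ for each $v\in V$. We show that no subgroup contains a knot.

Suppose that one does. Since $G$ is chordless, the signs of $\langle h_i,u_j\rangle$ are

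$$\begin{array}{c|cccc} &u_1&u_2&u_3&u_4\\ \hline h_1&-&+&+&-\\ h_2&+&+&-&+\\ h_3&+&-&+&-\\ h_4&-&+&-&+\\ h_5&+&-&+&+\end{array} \tag{3.4}$$

For the same reason, $h_i$ is positive at $b(h_k)$ and $c(h_k)$ whenever $i\ne k$.

*Claim.* Let $h<h'<h''$ and $a,a'$ be vertices of the knot. Suppose that $(h,h',h'')$ has the signs $(-,+,-)$ at $a$ and $(+,-,+)$ at $a'$. Then the segment $[\bar h,\bar h'']$ passes strictly above $\bar h'$ if the subgroup has sign $+$, and strictly below $\bar h'$ otherwise.

To see this, choose $\theta\in(0,1)$ so that $z=\theta h+(1-\theta)h''-h'$ has $z^5=0$. Also $z^4=0$, and we must find the sign of $z^1$. The functional $z$ is negative at $a$, and positive at $a'$, $b(h')$ and $c(h')$. According to the case in which $h'$ falls, there are $\lambda,\mu>0$ such that

$$v=-a+\lambda b(h')+\mu c(h')\qquad\text{or}\qquad v=a'+\lambda b(h')+\mu c(h')$$

belongs to $V$. In both cases $v^1$ has the sign of the edge $(h',a')$: by (3.3) in the first, and by definition in the second. Since $z^1v^1=\langle z,v\rangle>0$, the claim follows.

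Apply the claim to $(h_1,h_3,h_4)$ and $(h_3,h_4,h_5)$, with the points $u_1,u_2$. It shows that $[\bar h_1,\bar h_4]$ and $[\bar h_3,\bar h_5]$ cross. Apply it to $(h_1,h_2,h_3)$ and $(h_2,h_3,h_4)$, with the points $u_3,u_4$. It shows that $[\bar h_1,\bar h_3]$ and $[\bar h_2,\bar h_4]$ cross.

Let $s_j$ be the second coordinate of $u_j$. Let $v$ and $v'$ be the second divided differences of the vectors $u_1,u_2,u_3$ and $u_2,u_3,u_4$ at the nodes $s_j$. Their coefficients have the signs $(+,-,+)$. Both lie in $V$, because coordinates 2 and 3 of $u_j$ are affine in $s_j$.

By (3.4), $\langle\cdot,v\rangle$ is negative at $h_4$ and positive at $h_3$ and $h_5$. The first crossing forces $\langle h_1,v\rangle>0$. Likewise $\langle\cdot,v'\rangle$ is negative at $h_3$ and positive at $h_2$ and $h_4$, so the second crossing forces $\langle h_1,v'\rangle>0$. Thus $\langle h_1,u_j\rangle$ is a convex function of $s_j$. This contradicts the first row of (3.4). $\square$

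## 4. Sparse incidences do not expand.

For a weight function $w$ on $H\times U$, write $w(H',U')$ for the weight of $H'\times U'$. If $\pi$ is a probability distribution on $I$, write $\pi(H')$ and $\pi(U')$ for its marginals. For $0<\varepsilon<1$, say that $\pi$ is *$\varepsilon$-expanding* if

$$\pi(H',U')\le\big(\pi(H')+\pi(U')\big)^{1+\varepsilon}\qquad\text{for all }H'\subset H,\ U'\subset U. \tag{4.5}$$

The property is preserved when $\varepsilon$ decreases. The usual choice of a densest subgraph produces such distributions.

LEMMA 5. *Let $\omega>0$ be weights on $H\cup U$, and let $w\ge0$ be weights on $I$, not all zero. Let $(H_0,U_0)$ maximize $w(H',U')/\omega(H'\cup U')^{1+\varepsilon}$. Then the normalized restriction $\pi$ of $w$ to $H_0\times U_0$ is $\varepsilon$-expanding.*

PROOF. Scale $\omega$ so that $\omega(H_0\cup U_0)=1$. By maximality, $\pi(H',U')\le\omega(H'\cup U')^{1+\varepsilon}$ for $H'\subset H_0$ and $U'\subset U_0$. Leaving out one vertex $v$ gives $1-\pi(v)\le1-\omega(v)$. So $\omega\le\pi$ on $H_0\cup U_0$, and (4.5) follows. $\square$

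Discard the vertices of mass zero. Then $\pi$ defines a reversible random walk, which goes from $h$ to $u$ with probability $\pi(h,u)/\pi(h)$ and from $u$ to $h$ with probability $\pi(h,u)/\pi(u)$. Densities of measures on either side are taken with respect to the marginal of $\pi$. A step of the walk averages the density, so it never increases its maximum.

LEMMA 6. *Let $\pi$ be $\varepsilon$-expanding, $\gamma=\varepsilon/5$ and $L\ge1$. Take a measure on one side with mass at most 1 and density at most $L$. After one step it is the sum of a measure of density at most $L^{1-\gamma}$ and a measure of mass at most $5L^{-\gamma}$.*

PROOF. Let $X$ be the set where the initial density exceeds $L^{1-2\gamma}$, and $Y$ the set where the new density exceeds $L^{1-\gamma}$. Then $\pi(X)\le L^{2\gamma-1}$ and $\pi(Y)\le L^{\gamma-1}$. By (4.5), the mass that arrives in $Y$ is at most

$$L^{1-2\gamma}\pi(Y)+L\,(2L^{2\gamma-1})^{1+5\gamma}\le L^{-\gamma}+4L^{-3\gamma+10\gamma^2}\le5L^{-\gamma}.\qquad\square$$

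We shall use two standard facts.

- A set $R$ is a *$\sigma$-net* for a probability measure on $\mathbb R^4$ if it meets every open halfspace of mass greater than $\sigma$. By Haussler and Welzl (1987), $\lceil\sigma^{-2}\rceil$ independent samples form such a net with probability tending to 1 as $\sigma\to0$, uniformly in the measure.
- The affine functions that are nonnegative on a finite nonempty set $R$ form a polyhedral cone in $\mathbb R^5$ with $O(|R|^4)$ generators. If $h$ is a nonnegative combination of some generators $g_i$, then $N(h)\subset\bigcup N(g_i)$.

The following theorem is the central result.

THEOREM 7. *For each $\varepsilon\in(0,1)$ and all sufficiently large integers $M$, the following holds. If $|H|,|U|\le M$ and $\pi$ is an $\varepsilon$-expanding distribution on $I$, then*

$$\sum_{h\in H}\pi(h)\,\pi(N(h))>M^{-\varepsilon}. \tag{4.6}$$

PROOF. Suppose that (4.6) fails. We construct a graph that contradicts Proposition 4. Put $\gamma=\varepsilon/5$, $\kappa=\gamma\varepsilon/4$ and $B=1500/\gamma$. Call $h$ *light* if $\pi(h)<M^{-2}$. The light functions have total mass at most $1/M$.

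*Step 1. Long walks rarely end in an incidence.* For odd $m$, let $\pi_m$ be the joint law of the two ends of the $m$-step walk started from the marginal on $H$. Put $p_m=\pi_m(I)$, so that $p_1=1$.

A walk from an $h$ that is not light starts with density at most $M^2$. Apply Lemma 6 with $L=M^{2(1-\gamma)^i}$, $i=0,1,\dots$, as long as $L>M^{\varepsilon/2}$. This takes $m_0$ steps, where $m_0$ depends on $\varepsilon$ only. From then on the density is at most $M^{\varepsilon/2}$, apart from a mass of at most $5m_0M^{-\gamma\varepsilon/2}$. Hence, for all odd $m\ge m_0$,

$$p_m\le M^{-1}+5m_0M^{-\gamma\varepsilon/2}+M^{\varepsilon/2}M^{-\varepsilon}\le M^{-\kappa}.$$

Put $t_m=M^{\kappa B^{m-m_0-1}}$. Fix the largest odd $m\le m_0$ with $p_m\ge1/t_m$, and let $t=t_m$. Then

$$p_m\ge t^{-1},\qquad p_{m'}\le t^{-B}\quad\text{for all odd }m'>m. \tag{4.7}$$

Moreover $t^B\le M^\varepsilon$, and $t\ge M^\delta$ with $\delta=\kappa B^{-m_0}$.

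*Step 2. Separated classes.* Let $\sigma=t^{-6/\gamma}$, and draw a sample $R$ of $\lceil\sigma^{-2}\rceil$ points from the marginal on $U$. The functions that are negative somewhere on $R$ have expected mass at most $|R|M^{-\varepsilon}\le t^{-3}$. So we may fix $R$ to be a $\sigma$-net for which this mass is at most $t^{-2}$.

Let $g_1,\dots,g_K$ generate the cone of affine functions nonnegative on $R$. Then $K\le\sigma^{-9}$ and $\pi(N(g_i))\le\sigma$. Let $w_0$ be the restriction of $\pi_m$ to the incidences $(h,u)$ in which $h$ is not light and is nonnegative on $R$. Its mass is at least $1/(2t)$, and every point $u$ that it involves lies in some $N(g_i)$.

We now use the sampling argument for unique coverage, as in Demaine, Feige, Hajiaghayi and Salavatipour (2008). Choose $j$ uniformly from $\{1,\dots,\lceil\log_2K\rceil+1\}$, and keep each $g_i$ independently with probability $2^{-j}$. If a point lies in $D\ge1$ of the sets $N(g_i)$, some $j$ satisfies $1/4<D2^{-j}\le1/2$. For that $j$, the point lies in exactly one kept set with probability at least $1/8$.

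For a kept $g_i$, let $U_i$ consist of the points of $N(g_i)$ that lie in no other kept set. These classes are separated, and each has mass at most $\sigma$. Since $\log K=O(\log t)$, some outcome gives $w_0(H,\bigcup U_i)\ge2t^{-2}$. Fix it, and drop the empty classes.

*Step 3. No function favours one class.* By reversibility, $\pi_m(\cdot,U_i)/\pi(U_i)$ is the law after $m$ steps of a walk started with density $1/\pi(U_i)$ on $U_i$. Lemma 6 and $\sigma^\gamma=t^{-6}$ give

$$\sum_h\big(\pi_m(h,U_i)-t^{-6}\pi(h)\big)^+\le5t^{-6}\pi(U_i).$$

Restrict $w_0$ to $H\times\bigcup U_i$, and scale it down on each $\{h\}\times U_i$ where its mass exceeds $t^{-6}\pi(h)$. This loses a mass of at most $5t^{-6}$. We obtain weights $w\le\pi_m$ on $I$ with

$$w(H,U)\ge t^{-2},\qquad w(h,U_i)\le t^{-6}\pi(h)\quad\text{for all }h,i. \tag{4.8}$$

*Step 4. A chordless graph.* Let $n=M^3$ and $\Delta=\sigma^{-27}t^6$. The choice of $B$ gives $\Delta^9\le t^B\le M$. Draw $n$ functions and $n$ points independently from the marginals, regarding repeated draws as different vertices. Join $h$ and $u$, independently for all pairs, with probability

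$$\frac{\Delta}{n}\cdot\frac{w(h,u)}{\pi(h)\pi(u)} .$$

This is at most 1, because $w(h,u)\le\pi(u)$ and $w$ vanishes on light functions. We estimate three quantities.

(a) By (4.8), the expected number of edges is at least $n\Delta t^{-2}$.

(b) For $k=3,5,7,9$, count the paths with $k$ edges whose ends form an incidence. Since $w\le\pi_m$, their expected number is at most $n\Delta^kp_{km}$. By (4.7) this is at most $n$.

(c) Let $d_i(h)$ be the number of neighbours of a sampled $h$ in class $i$. Given $h$, it is binomial. Its mean is at most $\Delta t^{-6}$, and these means have sum at most $\Delta$. Thus $\mathbb E\sum_id_i(h)^2\le\Delta+\Delta^2t^{-6}\le2\Delta^2t^{-6}$, and $\mathbb E\max_id_i(h)\le\sqrt2\,\Delta t^{-3}$.

Delete one edge from each path counted in (b). Then delete all edges at each $h$ whose remaining neighbours lie in at most two classes, which costs at most $2\max_id_i(h)$ edges there. The expected number of edges left is at least

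$$n\Delta t^{-2}-4n-3n\Delta t^{-3}\ \ge\ \tfrac12n\Delta t^{-2}\ \ge\ \tfrac12K^3nt^4 .$$

After its isolated points are dropped, the remaining graph satisfies the hypotheses of Proposition 4. Hence $\operatorname{ex}(n)\ge nt^4/8\ge n^{1+\delta}$. For large $M$ this contradicts Lemma 3. $\square$

## 5. Counting incidences and faces.

THEOREM 8. *Fix $s\ge2$ and $\varepsilon>0$. Consider $n$ points and halfspaces in $\mathbb R^4$, counted together, such that no $s$ of the points all lie in $s$ of the halfspaces. Then the number of incidences is $O(n^{1+\varepsilon})$.*

PROOF. We may assume $\varepsilon<1$ and $|I|=Cn^{1+\varepsilon}$ with $C\ge1$. Apply Lemma 5 with unit weights. It gives an induced subgraph with $M$ vertices and $e\ge CM^{1+\varepsilon}$ edges, on which the uniform distribution $\pi$ is $\varepsilon$-expanding. Note that $M\ge C$, and that every vertex has mass at most $M/e\le M^{-\varepsilon}$.

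Let $p$ be the left side of (4.6). Draw $s$ halfspaces and $s$ points independently from the marginals. By Jensen's inequality, used twice, all $s^2$ pairs are incidences with probability at least $p^{s^2}$. This can only happen if some vertex is drawn twice, so $p^{s^2}\le s^2M^{-\varepsilon}$. For large $M$ we get $p\le M^{-\varepsilon/(2s^2)}$, contradicting Theorem 7 for the exponent $\varepsilon/(2s^2)$. Hence $M$ is bounded in terms of $s$ and $\varepsilon$, and so is $C$. $\square$

COROLLARY 9. *For fixed $\varepsilon>0$, a 4-polytope with $v$ vertices and $f$ facets has $O((v+f)^{1+\varepsilon})$ vertex–facet incidences, edges and two-dimensional faces.*

PROOF. For each facet take the closed halfspace that meets the polytope in that facet only. Three vertices are affinely independent, so they lie in at most two common facets, and Theorem 8 applies with $s=3$. Finally, a facet with $k$ vertices has fewer than $3k$ edges and fewer than $2k$ two-dimensional faces. $\square$

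Thus, however degenerate the cuts are, the adjacency lists of a four-dimensional lifted polytope have almost linear length in its number of vertices and facets.

Theorem 8 fails in $\mathbb R^5$. The map $(y,z)\mapsto(y,z,y^2,yz,z^2)$ turns a line $\ell=0$ into the halfspace $\ell^2\le0$, and $n$ points and lines can have of the order of $n^{4/3}$ incidences. The theorem also fails for $\varepsilon=0$. Basit, Chernikov, Starchenko, Tao and Tran (2021) obtain $\Omega(n\log n/\log\log n)$ incidences between points and axis-parallel rectangles with $s=2$. Such systems can be realized by halfspaces in $\mathbb R^4$, see Pach and Tardos (2013).

## 6. Searching without the diagram.

By linear programming duality, Theorem 7 says that halfspaces containing few points can be covered economically by a common family of subsets.

LEMMA 10. *Fix $\varepsilon\in(0,1)$ and a sufficiently large integer $r$. Let $|U|=n$, $|H|\le r^5$, and $|N(h)|\le n/r$ for all $h\in H$. Then there is a family $\mathcal W$ of $O(1)$ subsets of $U$, and for each $h\in H$ a subfamily $\mathcal W_h$ covering $N(h)$, such that*

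$$\sum_{W\in\mathcal W}|W|^{1+\varepsilon}\le\tfrac12n^{1+\varepsilon},\qquad \sum_{W\in\mathcal W_h}|W|^{\varepsilon}\le\tfrac1{10}n^{\varepsilon}. \tag{6.9}$$

*These families can be found in time $O(n)$.*

PROOF. Merge the points that have the same incidences, and let $\nu(u)$ be the fraction of the original points that $u$ represents. There remain $O(|H|^4)$ points, hence at most $M=r^{21}$. Let $\mu$ be the uniform distribution on $H$. Give each product $H'\times U'$ the cost

$$\big(\mu(H')+\nu(U')\big)\,\nu(U')^\varepsilon .$$

We claim that $I$ has a fractional cover by products of cost at most $\rho=r^{-\varepsilon^2/10}$. Otherwise, by duality, there are weights $w\ge0$ on $I$, of total greater than $\rho$, such that no product has weight exceeding its cost. Apply Lemma 5 with $\omega=\mu+\nu$ and exponent $\varepsilon/2$. Let $\Lambda\ge\rho/4$ be the maximal ratio, and put $\omega_0=\omega(H_0\cup U_0)$. Then

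$$\Lambda\,\omega_0^{1+\varepsilon/2}=w(H_0,U_0)\le\omega_0^{1+\varepsilon}.$$

So $\omega_0\ge\Lambda^{2/\varepsilon}$, and for large $r$

$$w(H_0,U_0)\ge\Lambda^{2+2/\varepsilon}\ge(\rho/4)^{4/\varepsilon}\ge r^{-\varepsilon/2}.$$

On the other hand, $w(H,N(h))\le2r^{-\varepsilon}$ for each $h$. The $(\varepsilon/2)$-expanding distribution given by Lemma 5 therefore satisfies $\pi(N(h))\le2r^{-\varepsilon/2}\le M^{-\varepsilon/50}$ for all $h$. This contradicts Theorem 7 for the exponent $\varepsilon/50$, and proves the claim.

The greedy cover costs at most $1+\ln|I|$ times the fractional optimum, see Chvátal (1979). So $I$ is covered by products $H_j\times W_j$ with

$$\sum_j\nu(W_j)^{1+\varepsilon}+\frac1{|H|}\sum_{h\in H}\ \sum_{j:\,h\in H_j}\nu(W_j)^\varepsilon=O(\rho\log r).$$

For at least half of the functions $h$, the inner sum is $O(\rho\log r)$. For these put $\mathcal W_h=\{W_j:h\in H_j\}$, and repeat the argument with the other functions. After $O(\log r)$ rounds all have been served. Let $\mathcal W$ consist of all the sets used. Since $\rho\log^2r\to0$, (6.9) holds for large $r$, even with both right sides halved.

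Merging takes time $O(n)$. The merged instance has bounded size, so it can be searched exhaustively. The spare factor 2 allows the powers to be evaluated to fixed precision. $\square$

We now insert these covers into the sampling recursion of Clarkson (1988).

THEOREM 11. *For fixed $\varepsilon>0$, any $n$ points of $\mathbb R^4$ can be preprocessed deterministically, in time and space $O(n^{1+\varepsilon})$, so that a point minimizing any given linear function can be found in time $O(n^\varepsilon)$.*

PROOF. Assume $\varepsilon<1$, and fix $r$ large. A node of the structure holds a set $U$ of $n$ points. If $n\le r$, we store them and answer queries by inspection.

Otherwise compute a $(1/r)$-net $R\subset U$ of size $O(r\log r)$ for the uniform measure. For constant $r$ this takes deterministic time $O(n)$, see Matoušek (1995). Let $H$ be a set of generators of the cone of affine functions nonnegative on $R$. Then $|H|\le r^5$ and $|N(h)|\le n/r$ for $h\in H$. Apply Lemma 10, and build a child for each nonempty $W\in\mathcal W$.

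Given a linear function $\ell$, compute $z=\min_R\ell$. The function $\ell-z$ belongs to the cone. By Carathéodory's theorem it is a nonnegative combination of at most five generators $h$, which can be found in constant time. Every point with $\ell(u)<z$ lies in one of their sets $N(h)$. It is therefore enough to query the children in these families $\mathcal W_h$, and to compare their answers with the best point of $R$.

The preprocessing time $T$ and the query time $T'$ satisfy

$$T(n)\le O(n)+\sum_{W\in\mathcal W}T(|W|),\qquad T'(n)\le O(1)+\sum_{W\text{ visited}}T'(|W|).$$

By (6.9), $\sum|W|^{1+\varepsilon}\le n^{1+\varepsilon}/2$ in the first sum, and $\sum|W|^\varepsilon\le n^\varepsilon/2$ in the second. Induction gives $T(n)=O(n^{1+\varepsilon})$ and $T'(n)=O(n^\varepsilon)$. $\square$

COROLLARY 12. *Fix $\varepsilon>0$, and let $F$ be given by* (1.1).

(1) *Suppose that $d=2$, or that $d=3$ and all $\alpha_k$ are equal. With storage $O(n^{1+\varepsilon})$, one can find $F(x)$ and a cut active at $x$ in time $O(n^\varepsilon)$, and add a cut of the same kind in amortized time $O(n^\varepsilon)$.*

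(2) *If $d=3$ and $S$ is finite, then $(Q)$ can be solved in expected time $O((n+|S|)^{1+\varepsilon})$ for arbitrary $\alpha_k>0$.*

PROOF. For (1), use Theorem 11 with Examples 1 and 2. To allow insertions, keep the cuts in groups whose sizes are distinct powers of two, and rebuild when two groups merge, as in Bentley and Saxe (1980).

For (2), note that $F(x)>z$ holds exactly when

$$\min_k\big(\|x-c_k\|^2+(\beta_k-z)/\alpha_k\big)>0 .$$

For fixed $z$, this can be tested by (1). Choose a remaining candidate at random, compute its value $z$ directly, and discard all candidates with $F(x)\le z$. The expected number of candidates at least halves in each round, so the expected number of rounds is $O(1+\log|S|)$. The last candidate chosen is optimal. The logarithm is absorbed by starting from a smaller $\varepsilon$. $\square$

COROLLARY 13. *For fixed $\varepsilon>0$ and $n$ points of $\mathbb R^3$, exact Euclidean nearest neighbour queries take time $O(n^\varepsilon)$ after $O(n^{1+\varepsilon})$ preprocessing. A bichromatic closest pair and a Euclidean minimum spanning tree can be computed in time $O(n^{1+\varepsilon})$.*

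PROOF. The first assertion is Corollary 12(1) with $\alpha_k=1$ and $\beta_k=0$. Querying the points of one colour against those of the other gives a closest pair. Agarwal, Edelsbrunner, Schwarzkopf and Welzl (1991) show that a minimum spanning tree in $\mathbb R^3$ can be computed within a factor $O(\log^3n)$ of the time needed for a bichromatic closest pair. $\square$

The proofs give no polylogarithmic bounds. We do not know whether the factor $n^\varepsilon$ in Theorems 8 and 11 can be replaced by a power of $\log n$.

## References

Agarwal, P. K., B. Aronov. 1992. Counting facets and incidences. *Discrete Comput. Geom.* **7** 359–369.

Agarwal, P. K., H. Edelsbrunner, O. Schwarzkopf, E. Welzl. 1991. Euclidean minimum spanning trees and bichromatic closest pairs. *Discrete Comput. Geom.* **6** 407–422.

Agarwal, P. K., J. Matoušek. 1993. Ray shooting and parametric search. *SIAM J. Comput.* **22** 794–806.

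Basit, A., A. Chernikov, S. Starchenko, T. Tao, C.-M. Tran. 2021. Zarankiewicz's problem for semilinear hypergraphs. *Forum Math. Sigma* **9** e59.

Bentley, J. L., J. B. Saxe. 1980. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms* **1** 301–358.

Carrizosa, E., F. Plastria. 1998. Locating an undesirable facility by generalized cutting planes. *Math. Oper. Res.* **23** 680–694.

Chan, T. M., S. Har-Peled. 2023. On the number of incidences when avoiding an induced biclique in geometric settings. *Proc. ACM-SIAM Sympos. Discrete Algorithms*.

Chan, T. M., D. W. Zheng. 2022. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. *Proc. ACM-SIAM Sympos. Discrete Algorithms*.

Chen, P., P. Hansen, B. Jaumard. 1991. On-line and off-line vertex enumeration by adjacency lists. *Oper. Res. Letters* **10** 403–409.

Chvátal, V. 1979. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* **4** 233–235.

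Clarkson, K. L. 1988. A randomized algorithm for closest-point queries. *SIAM J. Comput.* **17** 830–847.

Demaine, E. D., U. Feige, M. Hajiaghayi, M. R. Salavatipour. 2008. Combination can be hard: Approximability of the unique coverage problem. *SIAM J. Comput.* **38** 1464–1483.

Eppstein, D., G. Kuperberg, G. M. Ziegler. 2003. Fat 4-polytopes and fatter 3-spheres. A. Bezdek, ed. *Discrete Geometry*. Marcel Dekker, 239–265.

Erickson, J. 1995. On the relative complexities of some geometric problems. *Proc. 7th Canadian Conf. Comput. Geom.* 85–90.

Füredi, Z., P. Hajnal. 1992. Davenport–Schinzel theory of matrices. *Discrete Math.* **103** 233–251.

Haussler, D., E. Welzl. 1987. ε-nets and simplex range queries. *Discrete Comput. Geom.* **2** 127–151.

Korándi, D., G. Tardos, I. Tomon, C. Weidert. 2019. On the Turán number of ordered forests. *J. Combin. Theory Ser. A* **165** 32–43.

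Matoušek, J. 1992. Reporting points in halfspaces. *Comput. Geom.* **2** 169–186.

———. 1995. Approximations and optimal geometric divide-and-conquer. *J. Comput. System Sci.* **50** 203–208.

Pach, J., G. Tardos. 2006. Forbidden paths and cycles in ordered graphs and matrices. *Israel J. Math.* **155** 359–380.

———, ———. 2013. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* **26** 645–658.
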